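# Braess's Paradox for Flows Over Time: A Tight Trade-off between a Series-Parallel Network and Its Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the severity of Braess's paradox for Nash flows over time with one source, one sink and constant supply, taking the maximum latency as the social cost. Macko, Larson and Steskal found series-parallel instances with $n$ nodes whose Braess's ratio approaches $n-1$, while the transposed instances have ratio $1$. We show that these instances lie at one end of a tight trade-off. For all positive integers $r+r'=n$, we construct series-parallel instances whose ratios in the two directions approach $r$ and $r'$. We prove that on series-parallel networks the two ratios never sum to more than $n$, so the worst ratio on this class is exactly $n-1$. Further, for every fixed $n\ge4$, it is (weakly) NP-hard to approximate the best subnetwork of a series-parallel instance within $n-2-\varepsilon$. Finally, the trade-off fails on planar networks, where both ratios can exceed $(n-2)^2/16$.

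## 1 Introduction

Closing a road can shorten the journeys of selfish drivers. This effect is known as Braess's paradox [1], and the largest factor by which deleting links reduces the equilibrium cost is called Braess's ratio. For static flows with one source and one sink, it is well understood. The ratio is at most $\lfloor n/2\rfloor$ on networks with $n$ nodes [13], and it equals $1$ on series-parallel networks [11]. It does not change when the instance is transposed, that is, when all links are reversed and the terminals are exchanged.

In the queueing model of Vickrey [15] and of Koch and Skutella [8], flow moves through the network over time and waits in front of overloaded links. Nash flows in this model exist [4] and have unique arrival times [12]. They reach a steady state whenever the network can carry the supply [5].

Macko, Larson and Steskal [10] showed that the three static properties all fail here. Their series-parallel networks $M_n$ carry instances with Braess's ratio arbitrarily close to $n-1$, and the transposes of these instances admit no paradox. They conjectured a characterization of the networks that admit the paradox. They also asked for an upper bound on the ratio, and whether the asymmetry is inherent.

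The conjecture was recently proved by Chen, Deng and Wang [3], but less is known about the size of the paradox. Cominetti, Correa and Olver [5] bound the waiting times by a quantity that grows with the magnitudes and denominators of the capacities. In atomic models, Cao, Chen, Chen and Wang [2] prove that travel times stay bounded on series-parallel networks of sufficient capacity, and Scarsini, Schröder and Tomala [14] study related paradoxes. Dahlmeier, Paschmanns, Ritter and Skorupinski [6] determine the steady-state latency of series-parallel networks with generic capacities. This does not control the maximum latency, which may occur before the steady state. We know of no published upper bound on the ratio in terms of $n$ alone, even for series-parallel networks.

We will prove that every series-parallel instance $A$ with $n$ nodes and its transpose $A^T$ satisfy
$$\mathrm{BR}(A)+\mathrm{BR}(A^T)\le n,$$
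and we will construct instances that approach every split of $n$ into two positive integers. Hence the lower bound of [10] cannot be improved on series-parallel networks. On this class the asymmetry is also forced, since a ratio close to $n-1$ in one direction requires a ratio close to $1$ in the other. The inequality follows from a latency bound in which each node is charged once, for one of its outgoing links.

In particular, keeping all links is an $(n-1)$-approximation to the best subnetwork of a series-parallel instance. We will show that no polynomial-time algorithm achieves $n-2-\varepsilon$ for $n\ge4$, unless P = NP. This is a counterpart of Roughgarden's inapproximability theorem [13], on networks where the static problem is trivial. The hardness results of [6] concern a different problem, namely buying capacity to reduce the steady-state latency.

Static flows satisfy the displayed inequality on all networks. Flows over time do not: we will give planar instances that are isomorphic to their transposes and have quadratic Braess's ratio.

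Our constructions build on the networks $M_n$ and the geometrically spaced capacities of [10]. The last one also uses the Braess graphs of [13]. In the upper bound, we compare a subnetwork with a single queue followed by a fixed delay, an idea familiar from network calculus [9].

Section 2 fixes the model and the known results that we use. Section 3 constructs the series-parallel instances, and Section 4 proves the matching upper bound. Section 5 treats hardness, and Section 6 treats planar networks.

## 2 The Model

A *network* $G$ is an acyclic directed graph with a source $s$ and a sink $t$, in which every link lies on an $s$-$t$ path. Parallel links are allowed. An *instance* is a tuple $A=(G,c,\tau,s,t,d)$. Each link $e$ has a capacity $c_e>0$ and a free flow transit time $\tau_e\ge0$, which we call its *length*. Starting at time $0$, flow enters the empty network at $s$ at rate $d>0$. A particle that enters $e$ waits in a FIFO queue served at rate $c_e$, and then travels for time $\tau_e$. In a *Nash flow*, almost every particle takes a quickest route.

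The *label* $\ell_v(\theta)$ is the earliest time at which a particle that starts at time $\theta$ can reach $v$. For $e=vw$, let $x_e(\theta)$ be the amount of flow that has entered $e$ by time $\ell_v(\theta)$. The link $e$ is *active* at $\theta$ if $\ell_w(\theta)\ge\ell_v(\theta)+\tau_e$, and it is *queued* if the inequality is strict.

We use the characterization of Nash flows from [4, 8]; see also [12, Section 2]. Nondecreasing, locally absolutely continuous functions $(\ell,x)$ with $x(0)=0$ describe a Nash flow if and only if the following conditions hold.

- **(N1)** We have $\ell_s(\theta)=\theta$, and $\ell_v(0)$ is the distance from $s$ to $v$. At every time, each node other than $s$ is the head of an active link.
- **(N2)** For almost every $\theta$, the vector $x'(\theta)$ is a static $s$-$t$ flow of value $d$ that uses only active links.
- **(N3)** For almost every $\theta$, each link $e=vw$ satisfies $x_e'\le c_e\ell_w'$, with equality if $e$ is queued.

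These are the usual thin flow conditions, simplified by the fact that $\ell_v'=\ell_w'$ at almost all times when $vw$ is active but not queued. We call a link *saturated* when equality holds in (N3).

We need two more known results. First, all Nash flows of an instance have the same labels [12, Theorem 3.1]. Second, if $d$ is at most the minimum capacity of an $s$-$t$ cut, then $\ell_v'(\theta)=1$ for all $v$ and all sufficiently large $\theta$ [5, Lemma 1 and Theorem 3].

As in [10], the *social cost* is the maximum latency,
$$\mathrm{SC}(A)=\sup_{\theta\ge0}\,(\ell_t(\theta)-\theta).$$
It is infinite if some cut has capacity below $d$. Deleting links cannot help in that case, so we assume that $A$ has a *feasible static flow*, meaning an $s$-$t$ flow $y$ of value $d$ with $0\le y\le c$. If, in addition, all $s$-$t$ paths have the same length, then that length is the social cost. Indeed, $\ell_v(\theta)=\theta+\ell_v(0)$ and $x(\theta)=\theta y$ then satisfy (N1)–(N3).

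Let $\mathrm{OPT}(A)$ be the least social cost obtained by restricting $A$ to a subnetwork with the same terminals and supply. *Braess's ratio* is $\mathrm{BR}(A)=\mathrm{SC}(A)/\mathrm{OPT}(A)$, where $0/0=1$. The *transpose* $A^T$ has all links reversed and the terminals exchanged, with the same $c$, $\tau$ and $d$.

A network is *series-parallel* if it is built from single links by series and parallel compositions. The networks that occur in a fixed such construction are its *components*. It is *extension-parallel* if it can be built so that one part of each series composition is a single link.

## 3 Lower Bound in Both Directions

In this section we construct series-parallel instances with prescribed Braess's ratios in the two directions. We begin by solving a generalization of the instances of [10] in closed form. All our constructions will use this solution.

Choose $r\ge1$, numbers $\alpha_0>\dots>\alpha_r>0$, lengths $T_1,\dots,T_r>0$, and $0\le\gamma_0<\alpha_0-\alpha_1$. Put
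$$\gamma_1=\alpha_0-\alpha_1-\gamma_0,\qquad \gamma_k=\alpha_{k-1}-\alpha_k\quad(2\le k\le r).$$
The *ladder* with these parameters has nodes $s=u_1,\dots,u_{r+1}=t$, supply $\alpha_0$, and the following links:

- $e_k=u_ku_{k+1}$, of capacity $\alpha_k$ and length $0$, for $1\le k\le r$;
- $f_k=u_kt$, of capacity $\gamma_k$ and length $T_k$, for $1\le k\le r$;
- $f_0=st$, of capacity $\gamma_0$ and length $0$, omitted if $\gamma_0=0$.

It is convenient to identify a particle by its arrival time $\xi=\ell_t(\theta)$. In all constructions, *rates* and *slopes* are derivatives with respect to $\xi$. Condition (N3) is unaffected by this change of parameter.

The links $f_1,\dots,f_r$ will come into use in this order, at the arrival times
$$\xi_k=\frac{T_k\,\alpha_{k-1}}{\delta_k},\qquad\text{where }\delta_k=\gamma_k+\dots+\gamma_r.$$
The time needed from $u_k$ to the sink will be
$$W_k(\xi)=\frac1{\alpha_{k-1}}\sum_{i=k}^r\gamma_i\min\{\xi,\xi_i\},\qquad W_{r+1}=0.$$

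**Lemma 1.** *Let $\rho=1+\gamma_0/\gamma_1$, and suppose that*
$$\rho\,(T_1+\dots+T_r)\le\xi_1\le\dots\le\xi_r.\tag{1}$$
*Then the functions*
$$\ell_{u_k}=\xi-W_k,\qquad x_{e_k}=\alpha_k\ell_{u_{k+1}},\qquad x_{f_k}=\gamma_k\max\{\xi-\xi_k,0\},\qquad x_{f_0}=\gamma_0\xi,$$
*with $\theta=\xi-W_1(\xi)$, describe a Nash flow of the ladder. The link $f_r$ is never queued, and the social cost is*
$$\sum_{k=1}^r T_k\cdot\frac{\alpha_{k-1}}{\alpha_0}\cdot\frac{\gamma_k}{\delta_k}.\tag{2}$$

*Proof.* The slope of $W_k$ lies between $0$ and $\delta_k/\alpha_{k-1}=T_k/\xi_k<1$. So the labels start at $0$ and increase, and $\xi\mapsto\theta$ is a piecewise linear bijection of $[0,\infty)$. The identity
$$\alpha_{k-1}W_k=\alpha_kW_{k+1}+\gamma_k\min\{\xi,\xi_k\}\tag{3}$$
gives $x_{e_{k-1}}=x_{e_k}+x_{f_k}$ for $k\ge2$, and $\alpha_0\theta=x_{e_1}+x_{f_1}+x_{f_0}$. Thus flow is conserved.

Let $k\ge1$. For $\xi\le\xi_k$ we have $W_k=T_k\xi/\xi_k$ by (1). Hence $f_k$ is inactive and unused before $\xi_k$, and it is active and saturated afterwards. The function $W_r$ stays equal to $T_r$ after $\xi_r$, so $f_r$ is never queued. The link $f_0$ is always active and saturated.

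Each $e_k$ is saturated by definition. We must show that it is active, that is, $W_k\ge W_{k+1}$. This is clear for $k=r$. For $k<r$, by (3) and $\alpha_{k-1}-\alpha_k\le\rho\gamma_k$, it suffices to show that $\rho W_{k+1}\le\min\{\xi,\xi_k\}$. The slope bound and (1) give
$$\rho W_{k+1}\le\rho T_{k+1}\xi/\xi_{k+1}\le\xi.$$
Moreover, $\gamma_i\xi_i\le T_i\alpha_{i-1}\le T_i\alpha_k$ for $i>k$. Therefore $\rho W_{k+1}\le\rho\sum_iT_i\le\xi_k$.

This proves (N1)–(N3). The latency $W_1$ is nondecreasing, and its final value is (2). ∎

Call a ladder *plain* if $\gamma_0=0$ and all $T_k=1$. In a plain ladder, $\xi_k=\alpha_{k-1}/(\alpha_{k-1}-\alpha_r)$ increases with $k$. So (1) reduces to $\alpha_0/(\alpha_0-\alpha_r)\ge r$.

The queues of a ladder accumulate along a path that narrows gradually. We now append a path that widens gradually. It holds no queues in the forward direction, and it becomes the narrowing path after transposition.

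Let $r,r'\ge1$, $h=\max\{r,r'\}$ and $0<\eta<1$. Put $\beta_k=1+\eta^{k+1}$ for $0\le k<h$, and $\beta_h=1$. The instance $A_{r,r'}$ has supply $\beta_0$ and nodes
$$s=u_1,\dots,u_r,\ w_{r'},\dots,w_1=t.$$
Its links, shown in Fig. 1, are:

- $u_ku_{k+1}$ for $1\le k<r$ and $w_{k+1}w_k$ for $1\le k<r'$, of capacity $\beta_k$ and length $0$;
- $g=u_rw_{r'}$, of capacity $1$ and length $0$;
- $b_k=u_{\min\{k,r\}}w_{\min\{k,r'\}}$ for $1\le k\le h$, of length $1$. Its capacity is $\beta_{k-1}-\beta_k$ if $k<h$, and $\beta_{h-1}$ if $k=h$.

The network is extension-parallel, and the transpose of $A_{r,r'}$ is isomorphic to $A_{r',r}$.

```
 +----------------- b1 ------------------+
 |         +------- b2 ---------+        |
 |         |         +-- b3 ---+|        |
 |         |         |         vv        v
 u1 -----> u2 -----> u3 --g--> w2 -----> w1
```
**Fig. 1.** The network of $A_{3,2}$, with source $u_1$ and sink $w_1$.

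**Theorem 2 (Lower bound in both directions).** *Let $r,r'$ be positive integers and let $\varepsilon>0$. For sufficiently small $\eta$, the instance $A=A_{r,r'}$, which has $r+r'$ nodes, satisfies*
$$\mathrm{BR}(A)>r-\varepsilon\qquad\text{and}\qquad\mathrm{BR}(A^T)>r'-\varepsilon.$$

*Proof.* By symmetry it suffices to prove the first inequality. After $g$ is deleted, all $s$-$t$ paths have length $1$, and filling every remaining link to capacity gives a static flow of value $\beta_0$. Hence $\mathrm{OPT}(A)\le1$.

Take the plain ladder with $\alpha_k=\beta_k$ for $k<r$ and $\alpha_r=1$. Here $\delta_k=\eta^k$, so Lemma 1 applies for small $\eta$. We transfer its Nash flow to $A$.

The nodes $u_1,\dots,u_r$ keep their labels, and every $w_k$ gets the label $\xi$. For $k<r$, the links $u_ku_{k+1}$ and $b_k$ carry the flows of $e_k$ and $f_k$. The link $g$ carries the flow of $e_r$. The flow of $f_r$ is divided among $b_r,\dots,b_h$ in proportion to the numbers $\beta_{k-1}-\beta_k$, whose sum is $\gamma_r$. Like $f_r$, these links are never queued.

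Now $g$ has rate $1$, and each $b_i$ has rate at most $\beta_{i-1}-\beta_i$. The link $w_{k+1}w_k$ carries the flow of $g$ and of all $b_i$ with $i>k$, so its rate is at most $\beta_k$. It is always active and never queued. Thus (N1)–(N3) hold, and $\mathrm{SC}(A)$ is given by (2). Each of the $r$ terms tends to $1$ as $\eta\to0$. ∎

## 4 Upper Bound on Braess's Ratio

We now show that no series-parallel instance improves on the sum of the two ratios in Theorem 2.

Fix a series-parallel instance, a Nash flow $(\ell,x)$, and any feasible static flow $y$. A link $e$ is a *support link* if $y_e>0$. Let $N$ be a component with source $u$ and sink $w$. Both $y$ and $x'(\theta)$ restrict to $u$-$w$ flows in $N$, whose values we denote by $y_N$ and $x_N'(\theta)$.

Let $\tau_N^+(v)$ be the greatest length of a support link of $N$ that leaves $v$, or $0$ if there is none. Define
$$K_N=\sum_{v\in N\setminus\{u,w\}}\tau_N^+(v),\qquad L_N=K_N+\tau_N^+(u).$$

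We would like to treat $N$ as one link of capacity $y_N$ and length $L_N$. The label $\ell_w$ does not behave in this way, since $N$ may release flow more slowly than $y_N$ even when its latency is large. We therefore replace $\ell_w$ by an upper estimate $U_N$ that anticipates such losses. Property (d) below limits the error of this estimate by $K_N$, which omits the charge for the source. This is what allows a parallel composition to charge its source only once.

We use two standard facts about locally absolutely continuous functions. Two such functions have equal derivatives almost everywhere on the set where they agree. Also,
$$F(0)\le0\ \text{ and }\ F'\le0\text{ almost everywhere on }\{F>0\}\quad\Longrightarrow\quad F\le0.\tag{4}$$

**Lemma 3.** *For every component $N$ with source $u$, sink $w$ and $y_N>0$, there is a locally absolutely continuous function $U_N$ of $\theta$ such that*

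- (a) $U_N\ge\ell_w$;
- (b) $U_N(0)\le\ell_u(0)+L_N$;
- (c) $y_NU_N'\le x_N'$ *almost everywhere on the set* $\{U_N>\ell_u+L_N\}$;
- (d) $U_N\le\max\{\ell_w+K_N,\ \ell_u+L_N\}$.

*Proof.* We use induction on $N$, and we call $N$ *busy* at times when $U_N>\ell_u+L_N$.

If $N$ is a single link $e$, then $K_N=0$ and $L_N=\tau_e$. Take $U_N=\ell_w$. Properties (a) and (d) are immediate, and (b) follows from (N1). A busy link is queued, so $x_e'=c_e\ell_w'\ge y_e\ell_w'$, which is (c).

Otherwise $N$ is composed of $N_1$ and $N_2$, whose quantities we mark by the subscripts $1$ and $2$.

*Parallel composition.* If one part, say $N_2$, has $y_2=0$, then $K_N=K_1$ and $L_N=L_1$. Since $x_1'\le x_N'$, we may take $U_N=U_1$. So assume that $y_1,y_2>0$. Then
$$K_N=K_1+K_2,\qquad L_N=\max\{L_1+K_2,\ L_2+K_1\},$$
and we take
$$U_N=\frac{y_1U_1+y_2U_2}{y_1+y_2}.$$
Properties (a), (b) and (d) are inherited from the parts.

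Suppose that $N_1$ is not busy. Then $\ell_w\le U_1\le\ell_u+L_1$. Property (d) for $N_2$ gives
$$U_2\le\max\{\ell_u+L_1+K_2,\ \ell_u+L_2\}\le\ell_u+L_N,$$
so $N$ is not busy. The same holds with the parts exchanged. Thus both parts are busy whenever $N$ is, and at almost all such times
$$y_NU_N'=y_1U_1'+y_2U_2'\le x_1'+x_2'=x_N'.$$

*Series composition.* Let $N_1$ lead from $u$ to $v$, and $N_2$ from $v$ to $w$. Both parts have the same flow values as $N$, and
$$K_N=K_1+L_2,\qquad L_N=L_1+L_2.$$
Take
$$U_N=\max\{U_1+L_2,\ U_2\}.$$
Property (a) is inherited from $N_2$. Property (b) follows from
$$U_2(0)\le\ell_v(0)+L_2\le U_1(0)+L_2\le\ell_u(0)+L_N.$$

Suppose that $N$ is busy. If $U_N=U_1+L_2$, then $N_1$ is busy. Otherwise $U_N=U_2>U_1+L_2\ge\ell_v+L_2$, and $N_2$ is busy. Almost everywhere, $U_N'$ equals $U_1'$ in the first case and $U_2'$ in the second. This proves (c).

Let $R$ be the right-hand side of (d). At any time with $\ell_v\le\ell_w$, the induction hypothesis gives
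$$U_1+L_2\le\max\{\ell_v+K_N,\ \ell_u+L_N\}\le R,\qquad U_2\le\ell_w+L_2\le R.$$
Hence $U_N>R$ implies $\ell_v>\ell_w$. At such times $N_2$ has no active $v$-$w$ path, so $x_N'=0$ almost everywhere on $\{U_N>R\}$. On this set $N$ is also busy, so (c) gives $U_N'\le0\le R'$ almost everywhere on it. As $U_N(0)\le R(0)$ by (b), property (d) follows from (4). ∎

**Theorem 4 (One charge per node).** *Let $A$ be a series-parallel instance with a feasible static flow $y$. Then*
$$\mathrm{SC}(A)\le\sum_{v\ne t}\max\{\tau_e : e\text{ leaves }v,\ y_e>0\},$$
*where an empty maximum is $0$.*

*Proof.* Apply Lemma 3 to $G$, for which $y_G=x_G'=d$. By (b) and (c), the function $F(\theta)=U_G(\theta)-\theta-L_G$ satisfies the hypotheses of (4). Together with (a), this gives $\ell_t(\theta)-\theta\le L_G$. ∎

In the transpose, each node is charged for one of its incoming links instead. The two links charged to a node lie on a common path, and this yields the trade-off.

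**Theorem 5 (Trade-off between the two directions).** *Every series-parallel instance $A$ with $n$ nodes satisfies*
$$\mathrm{SC}(A)+\mathrm{SC}(A^T)\le n\cdot\min\{\mathrm{OPT}(A),\mathrm{OPT}(A^T)\}.$$
*In particular, $\mathrm{BR}(A)+\mathrm{BR}(A^T)\le n$.*

*Proof.* Let $\Lambda$ be the minimum. By symmetry, assume that it is the social cost of a subnetwork $H$ of $A$. In a Nash flow on $H$, choose a time $\theta$ at which (N2) and (N3) hold and all labels have derivative $1$. Then $y=x'(\theta)$ is a feasible static flow of $H$, and hence of $A$. Its support links are active in $H$ at $\theta$. So every $s$-$t$ path of support links has length at most $\Lambda$ (compare [6, Observation 3.8]).

Let $\tau^+(v)$ and $\tau^-(v)$ be the greatest lengths of support links that leave and enter $v$, or $0$ if there are none. The network is acyclic and $y$ is conserved. Therefore each support link lies on an $s$-$t$ path of support links, and so does each pair of consecutive support links. It follows that $\tau^+(v)+\tau^-(v)\le\Lambda$ at every node, including the terminals.

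Apply Theorem 4 to $A$ with $y$, and to $A^T$ with the reverse of $y$. We obtain
$$\mathrm{SC}(A)+\mathrm{SC}(A^T)\le\sum_v\bigl(\tau^+(v)+\tau^-(v)\bigr)\le n\Lambda.$$
If $\Lambda>0$, division by $\Lambda$ gives the second claim. If $\Lambda=0$, both ratios are $1$. ∎

Since Braess's ratio is never below $1$, Theorem 5 matches the lower bound of [10].

**Corollary 6 (Braess's ratio of series-parallel networks).** *For $n\ge2$, the supremum of Braess's ratio over series-parallel instances with $n$ nodes is exactly $n-1$.*

In fact, only the nodes at which particles have a choice need to be counted.

**Corollary 7 (Branching nodes).** *Let $\omega\ge1$. If at most $\omega$ nodes of a series-parallel instance $A$ have more than one outgoing link, then $\mathrm{BR}(A)\le\omega$.*

*Proof.* Let $\pi(v)$ be the distance from $v$ to $t$. Replace the length of each link $e=vw$ by $\tau_e+\pi(w)-\pi(v)\ge0$, and each label by $\ell_v+\pi(v)-\pi(s)$. This preserves (N1)–(N3). It reduces the latency and the length of every $s$-$t$ path by $\pi(s)$.

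Take $y$ from a best subnetwork of $A$, as in the previous proof. Every support link now has length at most $\mathrm{OPT}(A)-\pi(s)$. A link that is the only one leaving its tail has length $0$. Theorem 4 gives
$$\mathrm{SC}(A)\le\pi(s)+\omega\,(\mathrm{OPT}(A)-\pi(s))\le\omega\,\mathrm{OPT}(A).\qquad∎$$

The case $\omega=1$ is contained in the theorem of Chen, Deng and Wang [3]. The instances $A_{\omega,r'}$ show that the bound is tight for every $\omega$.

## 5 Hardness of Detecting Braess's Paradox

By Corollary 6, a designer who deletes nothing from a series-parallel network loses a factor of at most $n-1$. In this section we show that an efficient algorithm cannot do much better.

The construction comes from formula (2). If the last drop in capacity of a plain ladder is much larger than the others, the social cost is close to $1$. If the last drop disappears, the small drops take effect and the cost becomes large. We arrange that the designer can create the last drop, without making the supply infeasible, only by solving a Subset Sum instance.

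**Theorem 8 (Hardness of network design).** *Fix $n\ge4$ and $0<\varepsilon<1$. Consider extension-parallel instances with $n$ nodes, lengths in $\{0,1\}$, and rational capacities and supply written in binary. It is NP-hard to distinguish $\mathrm{BR}(A)=1$ from $\mathrm{BR}(A)>n-2-\varepsilon$. Unless P = NP, no polynomial-time algorithm always finds a subnetwork of social cost at most $(n-2-\varepsilon)\,\mathrm{OPT}(A)$.*

*Proof.* Given positive integers $a_1,\dots,a_m$ and $B<\sum_ia_i$, it is NP-complete to decide whether some of the $a_i$ sum to $B$ [7]. After multiplying all numbers by $2n$, we may assume that $B\ge2n$.

Put $r=n-1$, and fix a rational $0<\eta<1$ with
$$\frac{(n-2)(1-\eta)^2}{1+\eta}>n-2-\varepsilon.\tag{5}$$
Take the plain ladder with
$$\alpha_k=B+1+\eta^{k+1}\quad(0\le k\le r-2),\qquad\alpha_{r-1}=B+1,\qquad\alpha_r=B.$$
Note that $f_r$ has capacity $1$. We obtain $A$ by replacing $e_r$ with $m$ parallel *item links* of length $0$ and capacities $a_1,\dots,a_m$.

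Let $H$ be a subnetwork of finite social cost. For $k<r$, the cut $\{f_1,\dots,f_k,e_k\}$ has capacity exactly $\alpha_0$, so $H$ contains all these links. Let $S$ be the total capacity of the item links in $H$. The links that enter $t$ must have total capacity at least $\alpha_0$, which leaves two cases.

*Case 1: $S=B$ and $H$ contains $f_r$.* Lemma 1 applies to the original ladder, since $\alpha_0/(\alpha_0-\alpha_r)\ge B/2\ge r$. Dividing the flow of $e_r$ among the item links in proportion to their capacities gives a Nash flow on $H$. Every $\delta_k$ is at least $1$, so by (2) the social cost is at most $\sum_k\gamma_k=1+\eta$.

*Case 2: $S\ge B+1$.* Use the Nash flow of the shorter plain ladder with parameters $\alpha_0,\dots,\alpha_{r-1}$, to which Lemma 1 also applies. Give both $u_r$ and $t$ the label $\xi$. Flow reaches $u_r$ at rate $B+1\le S$, so the item links can carry it without queues. The link $f_r$, if present, is inactive. The social cost is therefore
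$$Z=\sum_{k=1}^{r-1}\frac{\alpha_{k-1}}{\alpha_0}\cdot\frac{\alpha_{k-1}-\alpha_k}{\eta^k}\ \ge\ (n-2)(1-\eta)^2,$$
and this value does not depend on $H$.

The whole network falls under Case 2, so $\mathrm{SC}(A)=Z$. If no subset sums to $B$, every subnetwork has cost $Z$ or $\infty$, and $\mathrm{BR}(A)=1$. Otherwise $\mathrm{OPT}(A)\le1+\eta$, and (5) gives $\mathrm{BR}(A)>n-2-\varepsilon$. In that event, any subnetwork within the stated factor of $\mathrm{OPT}(A)$ falls under Case 1, so its item links solve the Subset Sum instance. ∎

## 6 Failure of the Trade-off on Planar Networks

In this section we show that Theorem 5 does not extend to planar networks. We route all but one of the links $b_k$ of $A_{r,r}$ through a single shared Braess graph [13]. This graph can be crossed in time $1$ once some of its links are deleted, but selfish flow eventually needs time $j$. Each rerouted link then contributes almost $j$ to the sum (2), although the nodes of the Braess graph are counted only once.

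Let $j\ge2$ and $r=j+1$. Start with $A_{r,r}$, and add nodes $p_0,\dots,p_{j-1}$ and $q_1,\dots,q_j$. For each $k<r$, replace $b_k$ by an *entry link* $u_kp_0$ and an *exit link* $q_jw_k$, both of length $0$ and capacity $\beta_{k-1}-\beta_k$. Then add the following links, each of capacity $\kappa=(\beta_0-\beta_{r-1})/j$:

- $p_0p_m$ and $q_mq_j$, of length $0$, for $1\le m<j$;
- the *short links* $p_mq_m$, of length $0$, for $1\le m<j$;
- the *long links* $p_{m-1}q_m$, of length $1$, for $1\le m\le j$.

Call the resulting instance $P_j$. It has $4j+2$ nodes. Exchanging $u_k$ with $w_k$ and $p_m$ with $q_{j-m}$ is an isomorphism onto its transpose.

The network is planar. Draw the nodes $u_k$ and $w_k$ on a horizontal line, with $p_0$ above the left half and $q_j$ above the right half. The remaining nodes form the undirected path $q_1p_1q_2p_2\dots q_{j-1}p_{j-1}$, which we draw vertically between $p_0$ and $q_j$.

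**Theorem 9 (Quadratic ratio in both directions).** *For every $j\ge2$ and sufficiently small $\eta$, the planar instance $P_j$ with $n=4j+2$ nodes satisfies*
$$\mathrm{BR}(P_j)=\mathrm{BR}(P_j^T)>j^2=\frac{(n-2)^2}{16}.$$

*Proof.* Delete $g$ and the short links. All remaining $s$-$t$ paths have length $1$, and filling every remaining link to capacity gives a static flow of value $\beta_0$. Hence $\mathrm{OPT}(P_j)\le1$.

Consider the ladder with
$$\alpha_k=\beta_k,\qquad\gamma_0=(j-1)\kappa,\qquad T_1=\dots=T_{r-1}=j,\qquad T_r=1.$$
Here $\gamma_1+\dots+\gamma_{r-1}=\kappa$. As $\eta\to0$, we have $\gamma_1\sim\delta_1\sim\eta/j$, and $\gamma_k\sim\delta_k=\eta^k$ for $k\ge2$. Thus $\rho\to j$ and $\xi_k=\Theta(\eta^{-k})$, so (1) holds for small $\eta$. The cost (2) tends to $j^2+1$. It remains to transfer the Nash flow of this ladder to $P_j$.

The nodes $u_1,\dots,u_r$ keep their labels. The node $q_j$ and all $w_k$ get the label $\xi$. With $D=j\min\{\xi/\xi_1,1\}$, set
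$$\ell_{p_0}=\xi-D,\qquad\ell_{p_m}=\ell_{q_m}=\min\{\xi,\ \ell_{p_0}+m\}\quad(1\le m<j).$$
Before $\xi_1$, the slope of $\ell_{p_0}$ is $\sigma=1-j/\xi_1$, and afterwards it is $1$. For small $\eta$ we have
$$j(1-\sigma)\le1\qquad\text{and}\qquad\gamma_0\le\sigma(\gamma_0+\gamma_1).\tag{6}$$

*Outside the Braess graph.* The links $u_ku_{k+1}$, $g$ and $b_r$ carry the flows of $e_k$, $e_r$ and $f_r$. The first entry and exit links carry $x_{f_0}+x_{f_1}$. For $2\le k<r$, the $k$-th entry and exit links carry $x_{f_k}$.

The exit links are active, never queued, and within capacity. The same holds for the links $w_{k+1}w_k$, as in the proof of Theorem 2.

Along the $k$-th entry link, the label difference is $W_k-D$. After $\xi_k$ it is nonnegative, and the link is saturated. Before $\xi_k$ it equals $j\xi/\xi_k-D\le0$, so the link is not queued, and for $k\ge2$ it is unused. For $k=1$ the difference is zero before $\xi_1$, and the second inequality in (6) gives (N3).

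*Inside the Braess graph, before $\xi_1$.* We must route flow at rate $\gamma_0=(j-1)\kappa$. All links of length $0$ are active, and no short or long link is queued. Suppose that $i<D<i+1$, where $0\le i<j$. For $1\le m<j$, the labels of $p_m$ and $q_m$ have slope $\sigma$ if $m\le i$, and slope $1$ otherwise. The long link $p_{m-1}q_m$ is active exactly when $m\le i$. We use the following rates.

| Link | $m\le i$ | $m>i$ |
|---|---|---|
| $p_0p_m$ | $\kappa\sigma$ | $\kappa$ |
| $p_{m-1}q_m$ | $(i-m+1)\kappa(1-\sigma)$ | $0$ |
| $p_mq_m$ | $\kappa-(i-m+1)\kappa(1-\sigma)$ | $\kappa$ |
| $q_mq_j$ | $\kappa$ | $\kappa$ |

These rates conserve flow and have total value $(j-1)\kappa$. The links in the first and last rows are saturated. By (6) we have $i(1-\sigma)\le\sigma$, so for $m\le i$ the rates in the middle rows lie in $[0,\kappa\sigma]$. Hence (N3) holds.

*Inside the Braess graph, after $\xi_1$.* All its labels have slope $1$ and all its links are active. The short and long links are not queued. We must route flow at rate $(j-1)\kappa+\varphi$, where $\varphi\le\kappa$ is the total rate of $f_1,\dots,f_{r-1}$. Send $\varphi$ along each long link, $\kappa-\varphi$ along each short link, and $\kappa$ along the others. This conserves flow and saturates the queued links.

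Finally, all labels are nondecreasing and start at $0$, which is the distance of every node from $s$. Each node other than $s$ always has an active incoming link. So (N1)–(N3) hold, and $\mathrm{SC}(P_j)\to j^2+1$ as $\eta\to0$. ∎

For $j\ge3$ the two ratios sum to more than $n$, and for $j\ge5$ each of them exceeds $n$.

## 7 Conclusion

We have shown that Braess's ratios of a series-parallel instance and of its transpose sum to at most $n$, and that every split into positive integers is approached. In particular, the lower bound $n-1$ of Macko, Larson and Steskal is exact on this class. Which non-integer pairs of ratios can be approached?

We have also shown that, unless P = NP, the best polynomial-time approximation factor for network design on this class lies between $n-2$ and $n-1$ when $n\ge4$. Our reduction uses capacities written in binary, and our extremal instances use capacities that differ by exponentially small amounts. How severe is the paradox on series-parallel networks with small integer capacities, and how hard is it to detect there?

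Finally, the trade-off fails on planar networks. Which topologies, besides the series-parallel ones, satisfy it for all capacities and transit times?
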